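\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Sm}{\mathbb{S}^{m-1}}
\newcommand{\intS}{\mathrm{int}\,\mathbb{S}^{m-1}}
\newcommand{\bI}{\mathbf{I}_m}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{frontmatter}

\title{Sharp Step-Size Bounds for Replicator Equations in Parallel Neural Networks with Convex Damage Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bagdasaryan, Kalampakas, and Saburov described the distribution of toxic neurotransmitters over $m$ parallel synaptic links by a discrete-time replicator equation. The damage on link $k$ is $\ell(x_k/p_k)$, where $\bp$ is a positive distribution and $\ell$ is convex and strictly increasing with $\ell(0)=0$. For continuously differentiable $\ell$, they proved that interior orbits converge to $\bp$ if the step size is less than $\min\{1,1/\mu\}$, where $\mu$ is the maximum of $(z\ell(z))'$ over the feasible range. We extend their theorem to all step sizes up to $6/\mu$ for $m=2$ and up to $8/\mu$ for $m\geq3$, with geometric convergence. We also remove the derivative from the bound. If $\ell$ is only continuous and $M$ is the largest damage that a link can suffer, then step sizes up to $2/M$ for $m=2$ and up to $4/M$ for $m\geq3$ are allowed. For each $m$, these constants are the best ones valid for all $\ell$ and $\bp$. Finally, we consider an arbitrary network with one source and one destination, in which each link has its own damage function of the same kind. Every interior orbit then converges to a Wardrop equilibrium for step sizes up to $2/M$, where $M$ is now the largest damage of a route, and the constant $2$ is again best possible.
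\end{abstract}

\begin{highlights}
\item For convex damage functions, the step-size bound $1/\mu$ is raised to $6/\mu$ for two links and to $8/\mu$ for three or more links;
\item The corresponding bounds $2/M$ and $4/M$ involve only the largest damage and need no differentiability;
\item For each number of links, none of these constants can be increased uniformly in the data;
\item The bound $2/M$ holds in every single-commodity network with continuous, convex, strictly increasing damage functions that vanish at zero.
\end{highlights}

\end{frontmatter}

\section{Introduction}

Neurons communicate mostly through \textit{chemical synapses}, and one pair of neurons may be joined by many \textit{synaptic links}. Experimental work on Alzheimer's disease associates high concentrations of toxic peptides, such as amyloid-$\beta$, with damage to these links (see \cite{Reddy}). Bagdasaryan, Kalampakas, and Saburov (see \cite{BKS}) modeled this situation as a congestion problem. One unit of a toxic substance is divided among parallel links, and the damage to a link grows with the share that it carries. A \textit{replicator equation} then moves the substance, step by step, from the more damaged links to the less damaged ones.

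The main theorem of \cite{BKS} shows that this process leads to the optimal distribution when its step size is small. The proof requires steps so short that the ranking of the links by damage never changes. With longer steps the process overshoots, and a lightly damaged link can become the most damaged one after a single step. Some restriction on the step is therefore needed, and we ask \textit{how large the step can be}.

In this paper, we find the best uniform bound for every number of links, both in terms of the derivative constant used in \cite{BKS} and in terms of the largest possible damage. As in \cite{BKS}, the damage functions are convex, strictly increasing, and zero at zero. The range of step sizes becomes at least six times longer for two links and at least eight times longer for three or more links, and the gain is unbounded over the class of damage functions. For three or more links, \textit{the uniform bound that guarantees convergence is the same as the uniform bound that keeps the concentrations nonnegative}. We also prove a sharp convergence theorem for networks whose links have unrelated damage functions and need not be parallel.

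\section{Wardrop's Equilibria and the Choice of the Step Size}

Let $m\geq2$ and $\bI=\{1,\dots,m\}$. A \textit{distribution} is a point of the simplex $\Sm=\{\bx\in\mathbb{R}^m_+:\sum_i x_i=1\}$, whose vertices are $\mathbf{e}_1,\dots,\mathbf{e}_m$. We write $\supp(\bx)=\{i:x_i>0\}$, and $\intS$ denotes the set of distributions with full support. By a \textit{damage function} we always mean a \textit{continuous, convex, strictly increasing function that vanishes at $0$}. Differentiability is assumed only where stated.

Suppose that link $k$ has the damage function $\ell_k$. Wardrop's two principles (see \cite{Wardrop,BMW}) single out two distributions. In the terminology of \cite{BKS}, the \textit{neurotransmitter equilibrium} makes all the damages $\ell_k(x_k)$ equal, and the \textit{synapses optimum} minimizes the cumulative damage $\sum_kx_k\ell_k(x_k)$. The ratio of their cumulative damages is the \textit{price of cognition}. If $\ell_k(x_k)=\ell(x_k/p_k)$ for one damage function $\ell$ and some $\bp\in\intS$, then both distributions equal $\bp$, which is called the \textit{neurotransmitters-synapses optimum}. Networks in which the two distributions coincide, and replicator equations on them, were studied in \cite{BKS,BKS2}. The order-preserving method of \cite{BKS} also appears in the work of Saburov (see \cite{Saburov}).

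The closest work on large steps is due to Falniowski and Mertikopoulos (see \cite{FM}). Their Model II is the equation studied below in the case of \textit{two links and linear} $\ell$. They proved convergence up to the threshold of linear stability, and they found Li--Yorke chaos at larger steps when $\bp$ is close to $(\frac12,\frac12)$. They also showed that if $\min_ip_i<\frac13$, then convergence holds throughout the range in which their map is defined. In that special case their description is more precise than ours. Our concern is with arbitrary convex damage functions and any number of links.

For general networks, Krichene, Drigh\`es, and Bayen (see \cite{KDB}) proved convergence of the discrete replicator equation to the set of equilibria when the step sizes tend to zero at a suitable rate. Related rerouting processes with non-vanishing steps were analyzed by Fischer and V\"ocking (see \cite{FV}) and by Fischer, R\"acke, and V\"ocking (see \cite{FRV}). There the speed of rerouting is limited in terms of the slope or the relative slope of the cost functions. Theorem~\ref{thm:general} below needs no information on slopes, because convexity takes its place.

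We use three classical ideas. The first is to examine the extreme values on a limit set, which is standard for difference equations (see \cite{GL}, and \cite{Coppel} for interval maps). The second is the potential of Beckmann, McGuire, and Winsten (see \cite{BMW}). The third is the use of relative entropy to show that an orbit has only one limit point (see \cite{LA}). The new ingredients are the estimates in Propositions~\ref{prop:extreme}, \ref{prop:three}, and~\ref{prop:descent}.

\section{Replicator Equations with Large Steps}

Let $\bp\in\intS$ and $\bar p:=1/\min_ip_i$, so that $\bar p\geq m$. Let $\ell$ be a damage function on $[0,\bar p]$ and let $\varepsilon<0$. The replicator equation of \cite{BKS}, with \textit{step size} $|\varepsilon|$, is
\begin{equation}\label{eq:R}
(\cR(\bx))_k=x_k\left[1+\varepsilon\left(\ell\Big(\frac{x_k}{p_k}\Big)-\sum_{i=1}^mx_i\,\ell\Big(\frac{x_i}{p_i}\Big)\right)\right],\qquad k\in\bI .
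\end{equation}
Adding a constant to $\ell$ does not change \eqref{eq:R}, so here $\ell(0)=0$ is only a normalization.

\begin{definition}[Nash Equilibrium]\label{def:nash}
Let $L_k(\bx)$ be the damage of option $k$ at $\bx$; in \eqref{eq:R} it is $\ell(x_k/p_k)$. Let $\bar L(\bx)=\sum_ix_iL_i(\bx)$. A distribution $\bx$ is a \textit{Nash equilibrium} if $L_k(\bx)\geq\bar L(\bx)$ for all $k\in\bI$.
\end{definition}

For $\varepsilon<0$ this is equivalent to the definition in \cite{BKS}, and it expresses Wardrop's first principle. For nonempty $\alpha\subset\bI$ we put $s_\alpha=\sum_{i\in\alpha}p_i$ and $\bp_\alpha=s_\alpha^{-1}\sum_{i\in\alpha}p_i\mathbf{e}_i$. We define
$$
M:=\ell(\bar p),\qquad \lambda:=\frac{\ell(\bar p)-\ell(1)}{\bar p-1},
$$
and, when $\ell$ is continuously differentiable,
$$
\mu:=\max_{z\in[0,\bar p]}\frac{d}{dz}\big(z\ell(z)\big)=M+\bar p\,\ell'(\bar p).
$$
The one-sided derivatives of $\ell$ are denoted by $\ell'_-$ and $\ell'_+$.

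The following theorem is our main result. Statements $(i)$--$(iv)$, without the rate, were obtained in \cite{BKS} for continuously differentiable $\ell$ and $\varepsilon\in(-\frac1\mu,0)\cap(-1,0)$.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in[-\frac4M,0)\cap(-\frac2\lambda,0)$. If $\bar p\geq3$, and in particular if $m\geq3$, this set is the whole interval $[-\frac4M,0)$. Then $\cR$ maps $\Sm$ into itself, preserves supports, and has the following properties:
\begin{description}
\item[$(i)$] Its fixed points are exactly the points $\bp_\alpha$;
\item[$(ii)$] The optimum $\bp$ is the only Nash equilibrium;
\item[$(iii)$] The optimum $\bp$ is asymptotically stable, and no other fixed point is stable;
\item[$(iv)$] The orbit of every $\bx\in\intS$ converges to $\bp$, and
$$
\limsup_{n\to\infty}\|\cR^{(n)}(\bx)-\bp\|_1^{1/n}\leq\theta:=\max_{\pm}|1+\varepsilon\ell'_\pm(1)|<1 .
$$
\end{description}
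\end{theorem}

For example, let $m\geq3$ and $\ell(z)=z^d$ with $d\geq1$. Then $\mu=(d+1)M$, and the range of steps is $4(d+1)$ times longer than in \cite{BKS}. The next theorem makes the comparison in general and shows that the constants are sharp.

\begin{theorem}\label{thm:sharp}
For every $\bp\in\intS$ the following statements hold:
\begin{description}
\item[$(i)$] A number $\varepsilon<0$ satisfies the hypothesis of Theorem~\ref{thm:main} if $|\varepsilon|M\leq\min\{4,2\bar p-2\}$, and also if $\ell$ is continuously differentiable and $|\varepsilon|\mu\leq\min\{8,4\bar p-2\}$;
\item[$(ii)$] Let $c>2\bar p-2$ (respectively, $c>4\bar p-2$). There is a continuously differentiable damage function such that, for $\varepsilon=-c/M$ (respectively, $\varepsilon=-c/\mu$), the map $\cR$ either fails to map $\intS$ into itself or has an interior orbit of period two;
\item[$(iii)$] If $\ell(z)=z$, so that $\mu=2M$, and $|\varepsilon|M>4\bar p/(\bar p-1)$, then $\cR$ does not map $\Sm$ into itself.
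\end{description}
Consequently, for a fixed $m$, the largest constant $c$ such that the conclusions of Theorem~\ref{thm:main} hold for all $\bp$, $\ell$, and $\varepsilon$ subject to the indicated bound is as follows:
$$
\begin{array}{l|cc}
 & m=2 & m\geq3\\ \hline
0<-\varepsilon\leq c/M & 2 & 4\\
0<-\varepsilon\leq c/\mu,\ \ \ell\in C^1 & 6 & 8
\end{array}
$$
\end{theorem}

Equation \eqref{eq:R} depends only on the product $\varepsilon\ell$. Hence the examples in Theorem~\ref{thm:sharp} can be rescaled to have $\varepsilon\in(-1,0)$.

We now pass to general networks. Let $J$ be a finite set of links, and let each $j\in J$ have its own damage function $\ell_j$ on $[0,1]$. Let $\Gamma_1,\dots,\Gamma_m$ be nonempty subsets of $J$, called \textit{routes}. For instance, they may be the paths between two nodes of a graph. A distribution $\bx$ over the routes produces the loads and the route damages
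$$
f_j(\bx)=\sum_{k:\,j\in\Gamma_k}x_k,\qquad L_k(\bx)=\sum_{j\in\Gamma_k}\ell_j(f_j(\bx)).
$$
The replicator equation and the largest damage are
\begin{equation}\label{eq:G}
(\cR(\bx))_k=x_k\big[1+\varepsilon\big(L_k(\bx)-\bar L(\bx)\big)\big],\qquad M:=\max_{k\in\bI}\sum_{j\in\Gamma_k}\ell_j(1).
\end{equation}
The network is \textit{parallel} if $J=\bI$ and $\Gamma_k=\{k\}$. Equation \eqref{eq:R} is the parallel case with $\ell_k(t)=\ell(t/p_k)$, and then the two definitions of $M$ agree.

\begin{theorem}\label{thm:general}
Let $\cR$ be given by \eqref{eq:G} with $\varepsilon\in[-\frac2M,0)$. Then $\cR$ maps $\Sm$ into itself, preserves supports, and has the following properties:
\begin{description}
\item[$(i)$] Every orbit converges to a fixed point, and every interior orbit converges to a Nash equilibrium;
\item[$(ii)$] In a parallel network there is exactly one fixed point with each nonempty support. The interior one is the neurotransmitter equilibrium. It is the only Nash equilibrium and the only stable fixed point.
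\end{description}
Moreover, for every $m\geq2$ and $c>2$, these conclusions fail at $\varepsilon=-c/M$ for some parallel network with $m$ links.
\end{theorem}

\subsection{Invariant Sets}

In this subsection we show that, under the hypothesis of Theorem~\ref{thm:main}, the only nonempty compact set $K\subset\intS$ with $\cR(K)=K$ is $\{\bp\}$. We first rescale \eqref{eq:R}. Put
$$
N=\bar p,\quad \nu=N-1,\quad w_k=Np_k,\quad u_k=\frac{x_k}{w_k},\quad F(t)=|\varepsilon|\,\ell(Nt)\quad(0\leq t\leq1).
$$
Then $w_k\geq1$, $\sum_kw_k=N$, $\sum_kw_ku_k=1$, and $F(1)=|\varepsilon|M$. Writing $u_k^+$ for the coordinates of $\cR(\bx)$, we have
\begin{equation}\label{eq:u}
u_k^+=u_k\big(1+\bar F-F(u_k)\big),\qquad \bar F=\sum_{i=1}^mw_iu_iF(u_i).
\end{equation}
At $\bx=\bp$ all the $u_k$ equal $1/N$. At every other point, $\min_ku_k<1/N<\max_ku_k$.

For $s\neq t$ we write $F[s,t]=(F(t)-F(s))/(t-s)$, and similarly for other functions. Since $F$ is convex, $F[s,t]$ is nondecreasing in each argument. The function $tF(t)$ is also convex, being a product of nonnegative, nondecreasing, convex functions.

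\begin{proposition}\label{prop:inv}
Let $F(1)\leq4$. Then $\cR$ maps $\Sm$ into itself and preserves supports. If $u_k\leq1/N$, then $u_k^+\geq u_k$. Every interior orbit stays in a compact subset of $\intS$.
\end{proposition}

\begin{proof}
Convexity gives $F(u_k)\leq4u_k\leq4x_k$. If $x_k<1$, then some other link contributes a positive amount to $\bar F$, and so
$$
F(u_k)-\bar F<(1-x_k)F(u_k)\leq4x_k(1-x_k)\leq1 .
$$
If $x_k=1$, then $F(u_k)-\bar F=0$. Thus all the factors $1+\bar F-F(u_k)$ are positive on $\Sm$, and by compactness they are at least some $\rho>0$. Since the coordinates of $\cR(\bx)$ sum to $1$, the first claim follows.

Jensen's inequality for $tF(t)$ with the weights $w_i/N$ gives $\bar F\geq F(1/N)$. Hence $u_k\leq1/N$ implies $u_k^+\geq u_k$. On the other hand, $u_k>1/N$ implies $u_k^+\geq\rho/N$. Therefore no coordinate along the orbit of $\bx$ falls below $\min\{\min_ku_k,\rho/N\}$.
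\end{proof}

In a set $K$ with $\cR(K)=K$, the smallest and the largest coordinate must each be produced by a step that starts in $K$. This gives two inequalities.

\begin{proposition}\label{prop:extreme}
Let $F(1)\leq4$, and let $K\subset\intS$ be a nonempty compact set with $\cR(K)=K$ and $K\neq\{\bp\}$. Put
$$
a=\min_{\bx\in K}\min_{k}u_k,\qquad b=\max_{\bx\in K}\max_{k}u_k,
$$
so that $0<a<1/N<b<1$. Then the following statements hold:
\begin{description}
\item[$(i)$] There is $y\in(1/N,b]$ such that $\zeta:=(1-y)/\nu$ lies in $[a,1/N)$ and
\begin{equation}\label{eq:low}
y-a\leq y(1-y)\big(F(y)-F(\zeta)\big);
\end{equation}
\item[$(ii)$] There is $v\in[a,b)$ with $v<1/2$ such that
\begin{equation}\label{eq:up}
1-\frac ab\leq F[v,b]\;v\,(1-v-\nu a).
\end{equation}
\end{description}
\end{proposition}

\begin{proof}
At an interior point $\bx\neq\bp$ we have $F(\min_iu_i)<\bar F<F(\max_iu_i)$. Hence a smallest coordinate strictly increases and a largest coordinate strictly decreases.

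Given an index $k$, we shall use the weights $\tilde w_k=w_k-1$ and $\tilde w_i=w_i$ for $i\neq k$. They are nonnegative and satisfy
\begin{equation}\label{eq:weights}
\sum_i\tilde w_i=\nu,\qquad \sum_i\tilde w_iu_i=1-u_k .
\end{equation}

$(i)$ Choose $\bx\in K$ and $k$ with $u_k^+=a$, and put $y=u_k$. Clearly $\bx\neq\bp$. If $y=a$, then $u_k$ is a smallest coordinate and $u_k^+>a$, which is false. So $y>a=u_k^+$, and Proposition~\ref{prop:inv} gives $y>1/N$. Consequently $\zeta<1/N$. By \eqref{eq:weights}, $\zeta$ is the mean of the $u_i$ with the weights $\tilde w_i/\nu$. Therefore $\zeta\geq a$, and Jensen's inequality gives
$$
\bar F=yF(y)+\sum_i\tilde w_iu_iF(u_i)\geq yF(y)+(1-y)F(\zeta).
$$
Since $y-a=y(F(y)-\bar F)$, we obtain \eqref{eq:low}.

$(ii)$ Now choose $\bx\in K$ and $k$ with $u_k^+=b$, and put $v=u_k$. Again $\bx\neq\bp$. Since $u_k^+\geq u_k$, the coordinate $u_k$ is not a largest one, so $u_i>v$ for some $i\neq k$. It follows that $v<b$, and also that $v<1/2$ because $v+u_i\leq1$.

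Let $\sigma=F[v,b]$. For $t\in[a,b]$, convexity gives
$$
t\big(F(t)-F(v)\big)\leq\sigma b\max\{t-v,0\}\leq\sigma b\,(b-v)\,\frac{t-a}{b-a}.
$$
Using \eqref{eq:u} and \eqref{eq:weights}, we get
$$
b-v=v\sum_i\tilde w_iu_i\big(F(u_i)-F(v)\big)\leq v\,\sigma b\,(b-v)\,\frac{1-v-\nu a}{b-a}.
$$
Multiplication by $(b-a)/(b(b-v))$ yields \eqref{eq:up}.
\end{proof}

Inequality \eqref{eq:low} forces $F$ to rise by a certain amount before $y$, and \eqref{eq:up} forces it to be steep after $v$. We now show that, for $N\geq3$, a convex function with $F(1)\leq4$ cannot do both.

\begin{proposition}\label{prop:three}
Let $N\geq3$ and $F(1)\leq4$. If $K\subset\intS$ is nonempty and compact and $\cR(K)=K$, then $K=\{\bp\}$.
\end{proposition}

\begin{proof}
Suppose that $K\neq\{\bp\}$, and take $a,b,y,\zeta,v$ from Proposition~\ref{prop:extreme}. Put
$$
Y=\max\{y,v\},\qquad r=1-Y,\qquad \gamma=1-\frac aY,\qquad P=v(1-v-\nu a).
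$$
We have $1/N<Y\leq b$, so $r>0$ and $\gamma>0$. By \eqref{eq:up}, $P>0$. Moreover,
\begin{equation}\label{eq:P}
P\leq\frac{(1-\nu a)^2}{4}\leq\frac14 .
\end{equation}

\textit{Step 1: combining the two inequalities.} Since $\zeta\geq a$, inequality \eqref{eq:low} gives $F[a,y]\geq1/(y(1-y))$. If $Y\neq y$, then $y<Y=v<1/2$, and so
$$
F[a,Y]\geq F[a,y]\geq\frac1{y(1-y)}\geq\frac1{Y(1-Y)} .
$$
In both cases $F(Y)\geq(Y-a)F[a,Y]\geq\gamma/r$. Next, \eqref{eq:up} gives
$$
F[Y,1]\geq F[v,b]\geq\frac{1-a/b}{P}\geq\frac\gamma P .
$$
Since $F(1)=F(Y)+rF[Y,1]$, we conclude that
\begin{equation}\label{eq:key}
\gamma\Big(\frac1r+\frac rP\Big)\leq4 .
\end{equation}
By the arithmetic-geometric mean inequality and \eqref{eq:P},
$$
\frac1r+\frac rP\geq\frac2{\sqrt P}\geq\frac4{1-\nu a}.
$$
Hence $1-a/Y\leq1-\nu a$. As $a>0$, this means that $Y\leq1/\nu$.

\textit{Step 2: bounding the downward deviation.} Put
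$$
A=1-Na,\qquad B=NY-1,\qquad B_0=Ny-1 .
$$
Then $A>0$, and Step 1 gives $0<B_0\leq B\leq1/\nu\leq1/2$. We have
$$
1-y=\frac{\nu-B_0}{N},\qquad y-\zeta=\frac{B_0}{\nu},\qquad 1-\zeta=\frac{\nu^2+B_0}{\nu N}.
$$
Since $F[\zeta,y]\leq F[\zeta,1]\leq4/(1-\zeta)$, multiplying \eqref{eq:low} by $N$ gives
$$
A+B_0\leq4B_0(1+B_0)\,\frac{\nu-B_0}{\nu^2+B_0}.
$$
The last fraction decreases in $\nu$ for $\nu\geq2$, because the numerator of its derivative is $-\nu^2+2\nu B_0+B_0\leq-\nu^2+\nu+\frac12<0$. We may therefore replace $\nu$ by $2$, which gives
$$
A\leq B_0+\frac{2B_0^2(1-2B_0)}{4+B_0}\leq B_0+\frac{B_0^2}2-B_0^3 .
$$
The polynomial $t+t^2/2-t^3$ increases on $[0,\frac12]$ and equals $\frac12$ at $t=\frac12$. Thus
\begin{equation}\label{eq:AB}
A\leq B+\frac{B^2}{2}-B^3\leq\frac12 .
\end{equation}

\textit{Step 3: bounding $P$.} We claim that
\begin{equation}\label{eq:PA}
P\leq\frac{A}{3(1+A)} .
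\end{equation}
Write $v=a+t$ with $t\geq0$. Then $P=(a+t)(A-t)$, where $A-t>0$ and $a=(1-A)/N\leq(1-A)/3$. Hence
$$
P\leq\Big(\frac{1-A}3+t\Big)(A-t)=\frac{A(1-A)}3+\frac{4A-1}3\,t-t^2 .
$$
If $A\leq\frac14$, this is at most $A(1-A)/3$, and \eqref{eq:PA} follows. If $\frac14\leq A\leq\frac12$, the product is at most $(1+2A)^2/36$, and \eqref{eq:PA} follows from
$$
12A-(1+A)(1+2A)^2=(1-2A)(2A^2+5A-1)\geq0 .
$$

\textit{Step 4: the contradiction.} We have $\gamma=(A+B)/(1+B)$ and
$$
r=1-\frac{1+B}{N}\geq\frac{2-B}{3}\geq\frac12\geq\sqrt P .
$$
The function $s\mapsto1/s+s/P$ increases for $s\geq\sqrt P$. So in \eqref{eq:key} we may first replace $r$ by $(2-B)/3$ and then apply \eqref{eq:PA}. The result is
\begin{equation}\label{eq:E}
E:=(A+B)\left(\frac3{2-B}+\frac{(2-B)(1+A)}{A}\right)-4(1+B)\leq0 .
\end{equation}
The identity $(A+B)(1+A)=2A(1+B)+(1-A)(B-A)$ shows that
$$
E=\frac{6B}{2-B}-2B(1+B)+(B-A)Q,\qquad Q:=\frac{(2-B)(1-A)}{A}-\frac3{2-B}.
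$$
Since $6B/(2-B)\geq3B+\frac32B^2$, we get
$$
E\geq B-\frac{B^2}2+(B-A)Q .
$$
Also $-\frac12\leq Q\leq2/A$, because $0<A,B\leq\frac12$.

If $A\leq B$, then $(B-A)Q\geq-B/2$, and so $E\geq B(1-B)/2>0$. If $A>B$, then \eqref{eq:AB} gives
$$
(B-A)Q\geq-\frac{2(A-B)}{A}\geq-\frac{2(A-B)}{B}\geq-B+2B^2,
$$
and so $E\geq\frac32B^2>0$. Both cases contradict \eqref{eq:E}.
\end{proof}

The remaining case $N<3$ occurs only for $m=2$, where the dynamics is one-dimensional. We describe the reduction for any $m$, since it is needed again later. Number the links so that $p_1=\xi:=1/N$. The condition $u_2=\dots=u_m$ is preserved by \eqref{eq:u}, and it is automatic for $m=2$. Under this condition, $t=x_1$ evolves by the map
\begin{equation}\label{eq:T}
T(t)=t-t(1-t)\Delta(t),\qquad \Delta(t)=F(t)-F\Big(\frac{1-t}{\nu}\Big).
\end{equation}
For $0<t<1$, the difference $T(t)-t$ has the sign of $\xi-t$.

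\begin{proposition}\label{prop:two}
Let $m=2$, $F(1)\leq4$, and $|\varepsilon|\lambda<2$. If $K\subset(0,1)$ is nonempty and compact and $T(K)=K$, then $K=\{\xi\}$.
\end{proposition}

\begin{proof}
Suppose that $K\neq\{\xi\}$. Since $\xi$ is the only fixed point in $(0,1)$, we have $\min K<\max K$. Choose $s,t\in K$ with $T(s)=\max K$ and $T(t)=\min K$. Then $s\neq t$, $T(s)\geq s$, and $T(t)\leq t$, so $s\leq\xi\leq t$. Moreover, $T(s)\geq t>s$ and $T(t)\leq s<t$, so in fact $s<\xi<t$. With $q(z)=1/(z(1-z))$, the inequalities $T(s)\geq t$ and $T(t)\leq s$ become
\begin{equation}\label{eq:st}
(t-s)\,q(s)\leq-\Delta(s),\qquad (t-s)\,q(t)\leq\Delta(t).
\end{equation}

Every slope of $F$ over an interval whose left endpoint is at most $\xi$ is bounded by $F[\xi,1]=N|\varepsilon|\lambda<2N$. For $z\in[\xi,1]$ we have $(1-z)/\nu\leq\xi$, and therefore
\begin{equation}\label{eq:Delta}
\Delta[s,z]=F[s,z]+\frac1\nu F\Big[\frac{1-z}\nu,\frac{1-s}\nu\Big]<\frac{2N^2}{\nu}=2q(\xi).
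\end{equation}
The function $q$ is convex on $(0,1)$ and strictly decreasing on $(0,\xi]$. Since $\Delta(\xi)=0$, the first inequality in \eqref{eq:st} and \eqref{eq:Delta} with $z=\xi$ give $t-s<2(\xi-s)$. Thus $(s+t)/2<\xi$. Adding the two inequalities in \eqref{eq:st}, we obtain
$$
\Delta[s,t]\geq q(s)+q(t)\geq2q\Big(\frac{s+t}2\Big)>2q(\xi).
$$
This contradicts \eqref{eq:Delta} with $z=t$.
\end{proof}

\subsection{Lyapunov Functions}

For the general equation \eqref{eq:G} we use the Beckmann potential
$$
\Psi(\bx)=\sum_{j\in J}\int_0^{f_j(\bx)}\ell_j(t)\,dt .
$$
It is convex, and its gradient is $(L_1,\dots,L_m)$. Hence its minimizers on $\Sm$ are exactly the Nash equilibria. Put
$$
g_k=|\varepsilon|\big(L_k(\bx)-\bar L(\bx)\big),\qquad V(\bx)=\sum_kx_kg_k^2 .
$$
Then $(\cR(\bx))_k=x_k(1-g_k)$ and $\sum_kx_kg_k=0$. Note also that $\bar L=\sum_jf_j\ell_j(f_j)$, and that this function is positive on $\Sm$.

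\begin{proposition}\label{prop:descent}
Let $\cR$ be given by \eqref{eq:G} with $\varepsilon\in[-\frac2M,0)$. Then $g_k\leq\frac12$ for all $k$, so $\cR$ maps $\Sm$ into itself and preserves supports. Moreover,
$$
\Psi(\cR(\bx))\leq\Psi(\bx)-\tfrac12\,\bar L(\bx)\,V(\bx),\qquad \bx\in\Sm .
$$
\end{proposition}

\begin{proof}
Since $\ell_j(f_j)\leq f_j\ell_j(1)$, we have
$$
L_k-\bar L\leq\sum_{j\in\Gamma_k}(1-f_j)\ell_j(f_j)\leq\sum_{j\in\Gamma_k}f_j(1-f_j)\ell_j(1)\leq\frac M4 .
$$
This gives $g_k\leq\frac12$.

Let $d_j=f_j(\cR(\bx))-f_j(\bx)$. Let $\chi_{jk}$ be $1$ if $j\in\Gamma_k$ and $0$ otherwise. Since $\sum_kx_kg_k=0$, we have $d_j=-\sum_kx_kg_k(\chi_{jk}-f_j)$. The Cauchy--Schwarz inequality gives
$$
d_j^2\leq V\sum_kx_k(\chi_{jk}-f_j)^2=f_j(1-f_j)\,V .
$$
If $f_j<1$, then $\ell_j[f_j,t]\leq\ell_j[f_j,1]$ for all $t\in[0,1]$ with $t\neq f_j$. Hence, for either sign of $d_j$,
$$
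\int_{f_j}^{f_j+d_j}\big(\ell_j(t)-\ell_j(f_j)\big)\,dt\leq\frac{d_j^2}2\,\ell_j[f_j,1]\leq\frac V2\,f_j\big(\ell_j(1)-\ell_j(f_j)\big).
$$
If $f_j=1$, then $d_j=0$, and the first and last expressions both vanish. We now sum over $j$, using
$$
\sum_jf_j\ell_j(1)=\sum_kx_k\sum_{j\in\Gamma_k}\ell_j(1)\leq M,\qquad \sum_j\ell_j(f_j)d_j=-\sum_kx_kg_kL_k=-\frac V{|\varepsilon|}.
$$
We obtain
$$
\Psi(\cR(\bx))-\Psi(\bx)\leq-\frac V{|\varepsilon|}+\frac V2\,(M-\bar L)\leq-\frac{\bar L\,V}2 ,
$$
as claimed.
\end{proof}

\subsection{Asymptotic Stability}

\begin{definition}[Stability]
A fixed point is \textit{stable} if each of its neighborhoods in $\Sm$ contains all orbits that start sufficiently close to it. It is \textit{asymptotically stable} if, in addition, all orbits that start sufficiently close to it converge to it.
\end{definition}

We return to \eqref{eq:R}. As in \cite{BKS}, we measure the distance to $\bp$ by the oscillation $\osc(\bx)=\max_ku_k-\min_ku_k$. Since $\|\bx-\bp\|_1=\sum_kw_k|u_k-1/N|$, we have
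\begin{equation}\label{eq:osc}
\osc(\bx)\leq\|\bx-\bp\|_1\leq N\osc(\bx).
\end{equation}

\begin{proposition}\label{prop:local}
Under the hypothesis of Theorem~\ref{thm:main}, we have $\theta<1$. For each $\theta_1\in(\theta,1)$ there is $\delta>0$ such that $\osc(\bx)<\delta$ implies $\osc(\cR(\bx))\leq\theta_1\osc(\bx)$.
\end{proposition}

\begin{proof}
Convexity gives $0<\ell(1)\leq\ell'_-(1)\leq\ell'_+(1)\leq\lambda$. Since $|\varepsilon|\lambda<2$, it follows that $\theta<1$.

If $u_i=u_k$, then $u_i^+=u_k^+$. Otherwise \eqref{eq:u} gives
$$
\frac{u_i^+-u_k^+}{u_i-u_k}=1+\bar F-F(u_i)-u_kF[u_k,u_i].
$$
As $\bx\to\bp$, the difference $\bar F-F(u_i)$ tends to $0$. By convexity, all limit values of $u_kF[u_k,u_i]$ lie between $|\varepsilon|\ell'_-(1)$ and $|\varepsilon|\ell'_+(1)$. Hence $|u_i^+-u_k^+|\leq\theta_1|u_i-u_k|$ for all $i,k$ when $\bx$ is close enough to $\bp$. By \eqref{eq:osc}, this proves the claim.
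\end{proof}

\subsection{The Proof of Theorem \ref{thm:main}}

Since $\ell(1)>0$, we have $\lambda<M/(\bar p-1)$. So if $\bar p\geq3$, then $|\varepsilon|M\leq4$ implies $|\varepsilon|\lambda<2$. Proposition~\ref{prop:inv} shows that $\cR$ maps $\Sm$ into itself and preserves supports. Parts $(i)$ and $(ii)$ do not depend on the step size, and we include their short proofs for completeness.

$(i)$ A distribution with support $\alpha$ is fixed if and only if the damages $\ell(x_k/p_k)$, $k\in\alpha$, are equal. As $\ell$ is strictly increasing, this means that $\bx=\bp_\alpha$.

$(ii)$ At $\bp$ all damages are equal, so $\bp$ is a Nash equilibrium. Conversely, let $\bx$ be a Nash equilibrium. Then $\ell(x_k/p_k)\geq\bar L(\bx)>0$ for all $k$, so $\bx$ has full support. Averaging with the weights $x_k$ shows that $\ell(x_k/p_k)=\bar L(\bx)$ for all $k$. Thus $\bx=\bp$.

$(iii)$ and $(iv)$ By Proposition~\ref{prop:local} and \eqref{eq:osc}, the point $\bp$ is asymptotically stable. Let $\bx\in\intS$, and let $K$ be the set of limit points of its orbit. By Proposition~\ref{prop:inv}, $K$ is a nonempty compact subset of $\intS$. Continuity of $\cR$ and compactness of $\Sm$ give $\cR(K)=K$. If $\bar p\geq3$, then $K=\{\bp\}$ by Proposition~\ref{prop:three}. If $\bar p<3$, then $m=2$, and $K=\{\bp\}$ by Proposition~\ref{prop:two}. So the orbit converges to $\bp$. The rate follows from Proposition~\ref{prop:local} and \eqref{eq:osc} by letting $\theta_1$ decrease to $\theta$.

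Every neighborhood of a fixed point $\bp_\alpha\neq\bp$ contains interior points, and their orbits converge to $\bp$. Hence $\bp_\alpha$ is not stable. \qed

\subsection{The Proof of Theorem \ref{thm:sharp}}

$(i)$ The first claim follows from $M>(\bar p-1)\lambda$. For the second, convexity gives $\bar p\,\ell'(\bar p)\geq M$ and $\ell'(\bar p)\geq\lambda$. Hence $\mu\geq2M$ and $\mu>(2\bar p-1)\lambda$, which proves the claim.

$(ii)$ For $0<\eta<\frac12$, define $\varphi_\eta$ on $[0,\infty)$ as follows. We set $\varphi_\eta(0)=0$, and we let $\varphi_\eta'$ equal $\eta$ on $[0,1-2\eta]$, equal $1$ on $[1-\eta,\infty)$, and interpolate linearly in between. This is a continuously differentiable damage function with $\varphi_\eta'(1)=1$. As $\eta\to0$, it tends to $\max\{z-1,0\}$.

For $\ell=\varphi_\eta$ we therefore have $M\to\bar p-1$ and $\mu\to2\bar p-1$. In either case of the statement, $\varepsilon<-2$ when $\eta$ is small. Fix such an $\eta$, and suppose that $\cR$ maps $\intS$ into itself. Then the map $T$ in \eqref{eq:T} sends $(0,1)$ into itself, and
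$$
T'(\xi)=1+\varepsilon\ell'(1)<-1 .
$$
Hence $T(T(t))<t$ for $t$ slightly below $\xi$. For small $t>0$ we have $t<T(t)<\xi$, and so $T(T(t))>t$. Thus $T\circ T$ has a fixed point in $(0,\xi)$. It is not fixed by $T$, so it gives an interior orbit of period two.

$(iii)$ Let $c=|\varepsilon|M$. Then $F(t)=ct$ and $\Delta(t)=c(Nt-1)/\nu$. At $t=(N+1)/(2N)$, formula \eqref{eq:T} gives
$$
T(t)=t\Big(1-\frac{c\,\nu}{4N}\Big)<0 .
$$

It remains to derive the table. Its constants are sufficient by $(i)$, since $\bar p\geq m$. For $m=2$ they cannot be increased, by $(ii)$ with $\bp=(\frac12,\frac12)$. For $m\geq3$ they cannot be increased, by $(iii)$, because $\bar p$ can be arbitrarily large for every fixed $m$. \qed

\begin{remark}
Let $\varepsilon\in[-\frac4M,0)$ and $|\alpha|\geq3$. Theorem~\ref{thm:main} applies to the face with support $\alpha$, with the distribution $\bp_\alpha$ and the damage function $\ell(z/s_\alpha)$. So every orbit with support $\alpha$ converges to $\bp_\alpha$.

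Edges can behave differently. Take $\bp=(\frac13,\frac13,\frac13)$, $\ell=\varphi_\eta$ with small $\eta$, and $\varepsilon=-4/M$. At the midpoint of an edge, the derivative of $\cR$ along the edge is $1-6/M$, which is close to $-2$. Hence both $\osc$ and $\Psi$ strictly increase at nearby points of the edge, and by continuity also at some interior points. Neither is therefore a Lyapunov function on the whole range of Theorem~\ref{thm:main}.
\end{remark}

\subsection{The Proof of Theorem \ref{thm:general}}

Proposition~\ref{prop:descent} shows that $\cR$ maps $\Sm$ into itself and preserves supports.

$(i)$ Let $\bx^{(n)}=\cR^{(n)}(\bx)$ and $V_n=V(\bx^{(n)})$. The function $\bar L$ has a positive minimum on $\Sm$. So Proposition~\ref{prop:descent} shows that $\Psi(\bx^{(n)})$ is nonincreasing and that $\sum_nV_n<\infty$.

Let $\bx^*$ be a limit point of the orbit. Then $\Psi(\bx^*)\leq\Psi(\bx^{(n)})$ and $\supp(\bx^*)\subset\supp(\bx^{(n)})$ for all $n$. The relative entropy
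$$
H_n=\sum_{k\in\supp(\bx^*)}x_k^*\log\frac{x_k^*}{x_k^{(n)}}
$$
is therefore finite, and it tends to $0$ along a subsequence. We have $-\log(1-g)\leq g+g^2$ for $g\leq\frac12$. With $g_k$ evaluated at $\bx^{(n)}$, this gives
$$
H_{n+1}-H_n\leq\sum_kx_k^*g_k+\sum_kx_k^*g_k^2 .
$$
By convexity of $\Psi$, the first sum satisfies
$$
\sum_kx_k^*g_k=|\varepsilon|\,\big\langle\bx^*-\bx^{(n)},\nabla\Psi(\bx^{(n)})\big\rangle\leq|\varepsilon|\big(\Psi(\bx^*)-\Psi(\bx^{(n)})\big)\leq0 .
$$
Pinsker's inequality states that $\|\bx^{(n)}-\bx^*\|_1^2\leq2H_n$. Hence there is $\delta_0>0$ such that $H_n\leq\delta_0$ implies $x_k^*\leq2x_k^{(n)}$ for all $k$. In that case $H_{n+1}\leq H_n+2V_n$.

Given $\delta\in(0,\delta_0]$, choose $n_0$ with $H_{n_0}+2\sum_{n\geq n_0}V_n\leq\delta$. By induction, $H_n\leq H_{n_0}+2\sum_{n_0\leq i<n}V_i\leq\delta$ for all $n\geq n_0$. Thus $\bx^{(n)}\to\bx^*$, and $\bx^*$ is fixed by continuity.

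Now let the orbit be interior. If $L_k(\bx^*)<\bar L(\bx^*)$ for some $k$, then $x_k^{(n+1)}/x_k^{(n)}$ tends to a limit greater than $1$. This is impossible for a bounded positive sequence, so $\bx^*$ is a Nash equilibrium.

$(ii)$ In a parallel network $\Psi$ is strictly convex, so there is exactly one Nash equilibrium. As in the proof of Theorem~\ref{thm:main}$(ii)$, it has full support and equal damages on all links. Conversely, every fixed point with full support has equal damages and so is a Nash equilibrium. The same reasoning for the links in $\alpha$ gives exactly one fixed point with support $\alpha$.

The equilibrium is the unique minimizer of $\Psi$ on the compact set $\Sm$. So the sets $\{\Psi<\min\Psi+\delta\}$, $\delta>0$, form a basis of its neighborhoods. They are mapped into themselves by Proposition~\ref{prop:descent}, and hence the equilibrium is stable. No other fixed point is stable, since all interior orbits converge to the equilibrium.

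Finally, let $m\geq2$ and $c>2$. Choose $\bp\in\intS$ with $p_1=p_2$ and $2(1/p_1-1)<c$. With $\varphi_\eta$ as in the proof of Theorem~\ref{thm:sharp}, put
$$
\ell_1(t)=\ell_2(t)=\varphi_\eta\Big(\frac t{p_1}\Big),\qquad \ell_k(t)=\varphi_\eta(1)\,\frac t{p_k}\quad(k\geq3).
$$
The equilibrium of this parallel network is $\bp$. As $\eta\to0$ we have $M\to1/p_1-1$, so $\varepsilon=-c/M<-2$ for small $\eta$. The derivative of $\bar L$ at $\bp$ in the direction $\mathbf{e}_1-\mathbf{e}_2$ vanishes. Hence this direction is an eigenvector of the derivative of $\cR$ at $\bp$, with eigenvalue $1+\varepsilon<-1$. Since $\cR$ is continuously differentiable, the equilibrium is not stable. \qed

\section{Conclusion}

For convex damage functions, the replicator equation of \cite{BKS} reaches the neurotransmitters-synapses optimum from every interior distribution well beyond the range in which it preserves the ranking of the links. The best uniform bounds on the step size are $6/\mu$ and $2/M$ for two links, and $8/\mu$ and $4/M$ for three or more links. With two links, the obstruction to a larger constant is an oscillation of period two. With three or more links, a larger constant already allows negative concentrations. When the links have unrelated convex damage functions, the best uniform bound is $2/M$ for every number of routes, and it holds in every single-commodity network.

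These bounds are sharp over classes of networks, and a particular network may tolerate longer steps. For a fixed $\bp$ with $\bar p\leq3$, Theorem~\ref{thm:sharp} shows that the best constant in the bound $c/M$ is exactly $2\bar p-2$. For a fixed $\bp$ with $\bar p>3$, it places that constant between $4$ and $4\bar p/(\bar p-1)$, and we have not determined its exact value.

\section*{Data availability}
This work is theoretical and uses no data.

\end{document}
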